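# How many ridge factors does a normal mixture need? Sharp bounds for projection pursuit in relative entropy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Projection pursuit approximates a density on $R^p$ by a product of $k$ ridge functions. Huber (1981) suspected that mixtures might require too many of them. We determine how many are required as $p\to\infty$, when the error is relative entropy and the factors are arbitrary measurable functions. A standard normal density needs $p$ factors, and a spherical $t$ density at most $p^3$. For a fixed mixture of the two, the error can be driven to 0 if and only if $(\log k)/p^{1/3}\to\infty$, although any superpolynomial $k$ suffices in Hellinger distance. Over all scale mixtures of spherical normals, the worst error is $\log^+(\sqrt p/\log k)+O(1)$ for $k\ge p^3$. For a fixed number $m\ge2$ of normal components, with arbitrary means and covariance eigenvalues in a fixed interval, uniformly bounded error costs $p^{2^m}$ factors, up to a power of $\log p$.

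## 1. Are mixtures awkward?

Let $E(f,g)=\int f\log(f/g)$, and let $E_k(f)$ be the infimum of $E(f,g)$ over all probability densities
$$g(x)=\prod_{j=1}^k h_j(a_j^Tx),\tag{1.1}$$
where the $h_j:R\to[0,\infty)$ are Borel functions. Starting from a normal density, $k$ steps of projection pursuit (Friedman, Stuetzle and Schroeder 1984) give such a product with $k+p$ factors. Lower bounds on $E_k$ therefore hold however the directions are chosen, and with any amount of backfitting.

Huber (1981, Section 7) shows that within $E(f,g^{(0)})/\varepsilon$ steps his procedure fits all one-dimensional marginals to relative entropy $\varepsilon$. In his Section 5 he warns, without an example, that (1.1) may be uneconomical for mixtures. We make this warning quantitative for the three classes named in the abstract (Propositions 5.1, 6.1 and 7.1).

The simplest case is a gross error model. Mix the standard normal, with weight $w$, and a spherical $t$ density with 3 degrees of freedom. Here $E(f,g^{(0)})=O(p)$, so the marginals are fitted in $O(p/\varepsilon)$ steps. Yet every product of polynomially many factors has error at least $(w/2-o(1))\log p$, and bounded error takes $\exp\Theta(p^{1/3})$ factors. Thus Huber's step count cannot be extended to full relative entropy by any change of algorithm.

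The closest published lower bounds concern *sums* of ridge functions. Eldan and Shamir (2016) treat an oscillating radial function in $L_2$ of a heavy-tailed measure. Daniely (2017) relates the number of terms to polynomial approximation in one variable, assuming bounded weights. Bortolotto, Ganacim and Oliveira (2026) carry this over to Gaussian $L_2$. The preprint arXiv:2612.41251 uses a matrix rank test that is insensitive to the size of the terms. Jalali, Nuzman and Saniee (2019) study additive approximation of normal densities. For products, Martens et al. (2013) give exponential bounds for binary Boltzmann machines with bounded weights.

We share Daniely's reduction to one variable, and we use the classical (Sylvester) bound on the rank of a derivative tensor. The additional difficulty is that relative entropy controls $\log g$ only in $L_1$ and says nothing about the individual factors. Section 3 overcomes it with a loss small enough to give exact exponents.

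## 2. Preliminaries

Throughout, $p$ is large and $\delta=\sqrt{2/p}$. We write $\varphi_s$ for the density of $N(0,sI_p)$, and $\varphi=\varphi_1$. The vectors $Y,\Xi$ are independent with density $\varphi$, and $Z$ is a scalar standard normal. Expectation is $\mathbf E$ and Shannon entropy is $H$.

A scale mixture is $f_\nu=\int\varphi_s\,d\nu(s)$. A spherical density is proportional to $|x|^{-p}q(T(x))$, where $q$ is the density of $T=\log(|X|^2/p)$. Under $f_\nu$,
$$T=\log S+\eta,\qquad S\sim\nu,\qquad \eta=\log(\chi_p^2/p),$$
with $S$ and $\eta$ independent. By Stirling's formula, the density of $\eta/\delta$ tends to the standard normal in $L_1$, and
$$\mathbf E\eta^2\sim\delta^2,\qquad H(\eta)=\tfrac12\log(2\pi e\delta^2)+o(1).\tag{2.1}$$

For any densities $f_i,g$ and weights $w_i$,
$$\sum_1^m w_iE(f_i,g)\le E\Big(\sum_1^m w_if_i,\,g\Big)+\log m,\qquad \int|\log(g/\varphi)|\,\varphi\le E(\varphi,g)+2.\tag{2.2}$$
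The first holds because a label with $m$ values carries information at most $\log m$. The second follows from $\log^+x\le x$.

Let $X$ have conditional density $\varphi_S$ given $S$, and let $A\subset\{\frac12\le S\le2\}$ be an event with $P(A)\le p^{-4}$. Then
$$\mathbf E[\log g(X);A]\le C/p,\qquad \mathbf E[p+|X|^2;A]\le C/p.\tag{2.3}$$
For the first bound, note that $\varphi_s\le1$ gives $\mathbf E[g(X);A]\le1$, and apply Jensen's inequality. The second is the Schwarz inequality.

If $f>0$ and $E(f,g)<\infty$, then the factors in (1.1) are positive almost everywhere. We may then take all $\log h_j$ finite.

## 3. Ridge sums under a change of scale

Let $U(x)=\sum_1^k u_j(a_j^Tx)$, with real Borel $u_j$, $k\ge p$ and $N=\int|U|\varphi<\infty$. Put
$$V(x,s)=\int U(y)\varphi_s(x-y)\,dy.$$
For $x\in\mathbb C^p$ and $|s-\frac12|<\frac12$ we have $\operatorname{Re}(1/s)>1$, so the kernel is locally uniformly $O(\varphi(y))$. Hence $V$ is holomorphic there, and $\partial_sV=\frac12\Delta V$.

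**Proposition 3.1.** *For $0<v\le\frac14$ there is a bounded set $G$ with $P(Y\notin G)\le p^{-4}$, such that the coefficients of*
$$\Phi(t)=\mathbf E[V(\sqrt v\,Y,\,1-v+t);\,Y\in G]=\sum_n c_nt^n\qquad(|t|<v)$$
*satisfy, with an absolute constant $C$,*
$$|c_n|\le N\,k^{1/2+C\theta}\Big(\frac{39}{v\theta}\Big)^n\qquad\text{for all }0<\theta\le1.$$

For real $t$, $\Phi(t)$ is the mean of $U$ under $\varphi_{1+t}$, with a rare event removed. Two lemmas prepare the proof. We normalize so that $N=1$.

**Lemma 3.2.** *For real $x$ and $0<s<1$, the tensor $\nabla^nV(x,s)$ lies in the span of the $a_j^{\otimes n}$.*

*Proof.* Merge terms with parallel directions. We first show that each $u_j$ is locally integrable; results of this kind are known (see Pinkus 2015).

For $i\ge2$ choose $b_i$ with $a_i^Tb_i=0$ and $a_1^Tb_i=1$. Let $D_t$ be the composition of the difference operators with steps $t_ib_i$, where $t$ is uniform on $[0,1]^{k-1}$. Then
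$$D_tU(x)=\sum_{J\subset\{2,\dots,k\}}\pm\,u_1\Big(a_1^Tx+\sum_{i\in J}t_i\Big).$$
For $x$ in a given ball and $J\ne\emptyset$, the argument of $u_1$ has density at most 1 on a fixed bounded interval. So there is a $K$, independent of $x$, which bounds all these terms in modulus with probability at least $\frac12$. Thus
$$|u_1(a_1^Tx)|\le2^kK+2\,\mathbf E|D_tU(x)|,$$
and the right side is integrable over the ball.

Now let $Q$ be a homogeneous polynomial vanishing at all $a_j$. Then $Q(\partial)$ annihilates each $u_j(a_j^Tx)$ as a distribution. Test against $\varphi_s(x-\cdot)$ times an expanding cutoff. Dominated convergence gives $Q(\partial)V=0$, and the assertion follows by duality. ∎

**Lemma 3.3.** *Let $0<b\le\frac12$ and $F(x)=V(\sqrt b\,x,1-b)$. There is a set $\Omega$ with $P(Y\notin\Omega)\le2p^{-5}$, such that*
$$|F(x)|\le k^C\exp\{5\operatorname{dist}(x,\Omega)^2\}\qquad(x\in R^p).$$

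*Proof.* We have $\mathbf E|F(Y)|\le1$. Maximizing $|\varphi_{1-b}(\sqrt b\,x-y)|/\varphi(y)$ over $y$ gives
$$|F(x)|\le2^{p/2}e^{|x|^2/2}\qquad(x\in\mathbb C^p).\tag{3.1}$$
By Cauchy's estimate on a circle of radius 2, the homogeneous part of $F$ of degree $n$ is at most $2^{-n+p/2}e^{72p}$ in modulus on $|x|\le6\sqrt p$. So the Taylor polynomial $Q$ of degree $105p$ satisfies $|F-Q|\le1$ there. By Lemma 3.2, all translates of $Q$ lie in a space of polynomials of dimension $r\le k(105p+1)$.

Give this space the norm of $L_1(B,\varphi_{1/2})$, where $B=\{|y|\le3\sqrt p\}$. By Auerbach's lemma it has a basis of unit vectors $e_i$ whose coordinate functionals have norm 1. Put
$$\alpha(y)=1+\sum_i|e_i(y)|+\|Q(\cdot+y)\|\quad(y\in B),$$
and $\alpha=0$ off $B$. Then
$$|F(y+z)|\le\alpha(y)\alpha(z)\quad(y,z\in B),\qquad \int\alpha\,\varphi_{1/2}\le r+3.\tag{3.2}$$

Let $\xi\sim\varphi_{1/4}$, let $K=(r+3)p^5$, and define
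$$\Omega=\{x:\ |x|\le2\sqrt p,\ \ \mathbf E\alpha(x/2+\xi)\le K\}.$$
Since $Y/2+\xi\sim\varphi_{1/2}$, Markov's inequality gives $P(Y\notin\Omega)\le p^{-5}+e^{-p/2}$.

Take $x\in\Omega$ and $|y|\le\sqrt p$. The likelihood ratio of $\xi+y/2$ to $\xi$ has second moment $e^{|y|^2}$. By the Schwarz and Markov inequalities, for each sign,
$$P\{\alpha((x+y)/2\pm\xi)>16Ke^{|y|^2}\}\le\tfrac14.$$
Also $P(|\xi|>\sqrt p)\le\frac14$. Some $\xi$ avoids all three events, and (3.2) then yields $|F(x+y)|\le256K^2e^{2|y|^2}$.

If instead $|y|>\sqrt p$, then $|x+y|\le3|y|$, and (3.1) gives $|F(x+y)|\le e^{5|y|^2}$. ∎

*Proof of Proposition 3.1.* Use Lemma 3.3 with $b=40v/39$. Put
$$X_y=(\sqrt{39}\,y+\Xi)/\sqrt{40},\qquad G=\{y:\ |y|\le2\sqrt p,\ P(X_y\in\Omega)\ge\tfrac12\}.$$
Then $P(Y\notin G)\le4p^{-5}+e^{-p/2}\le p^{-4}$.

Regard $F_y=F(X_y)$ as a function of $\Xi$. For $y\in G$, Gaussian concentration about the median gives $P\{\operatorname{dist}(X_y,\Omega)>u\}\le e^{-20u^2}$. Hence $\|F_y\|_2\le2k^C$. Also $\mathbf E\|F_Y\|_1\le1$.

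Let $\Pi_n$ be the projection on the $n$th Hermite space. Nelson's (1973) hypercontractive inequality states that $\sum_n\theta^n\|\Pi_nF_y\|_2^2\le\|F_y\|_{1+\theta}^2$. With Hölder's inequality and $\gamma=2\theta/(1+\theta)$ we obtain
$$\mathbf E[\|\Pi_{2n}F_Y\|_2;Y\in G]\le\theta^{-n}(2k^C)^\gamma\,\mathbf E\|F_Y\|_1^{1-\gamma}\le\theta^{-n}k^{C'\theta}.\tag{3.3}$$

Viewed as a $p^n\times p^n$ matrix, $\nabla^{2n}V$ has trace $\Delta^nV$, and it has rank at most $k$ by Lemma 3.2. Therefore, at the point $(\sqrt v\,y,1-v)$,
$$|\Delta^nV|\le\sqrt k\,\|\nabla^{2n}V\|_{HS}=\sqrt k\,(39/v)^n\sqrt{(2n)!}\;\|\Pi_{2n}F_y\|_2.$$
The equality is the expression of Hermite coefficients as derivatives of the shifted mean $\mathbf EF_y(\Xi+x)=V(\sqrt v\,y+\sqrt{v/39}\,x,1-v)$ at $x=0$.

Finally, $c_n=\mathbf E[\Delta^nV;Y\in G]/(2^nn!)$ and $\sqrt{(2n)!}\le2^nn!$. Now apply (3.3). ∎

## 4. Reduction to one dimension

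The next two propositions show, from opposite sides, that $k$ factors resolve about $\log k$ moments of the mixing distribution. Let $I=[1-\frac1{400},1+\frac1{400}]$.

**Proposition 4.1.** *There is an absolute constant $C_0$ with the following property. Let $k\ge p$ and $n\ge C_0\log k$. Let $\nu,\nu'$ be mixing laws that agree outside $I$, with $\int_Is^jd\nu=\int_Is^jd\nu'$ for $j<n$. Assume $\int|\log s|\,d\nu<\infty$ and $\nu\{1\}\ge1/p$. Then the corresponding variables $T,T'$ satisfy*
$$E_k(f_\nu)\ge\min\{H(T')-H(T),\,p\}-O(1/p).$$

*Proof.* Let $g$ have the form (1.1), with $E(f_\nu,g)\le p$. By (2.2), $U=\log g$ has $N=O(p^2)$. Apply Proposition 3.1 with $v=\frac14$ and $\theta=1$. For $C_0$ large,
$$\Big|\int_I\Phi(s-1)\,d(\nu-\nu')\Big|\le Nk^C2^{-n}\le1/p.\tag{4.1}$$

Realize $X\sim f_\nu$ as $\frac12Y+\sqrt{S-1/4}\;\Xi$ if $S\in I$, and as $\sqrt S\,\Xi$ otherwise. Let $A=\{S\in I,\ Y\notin G\}$, and define $X',A'$ likewise from $\nu'$. Then
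$$\begin{aligned}\mathbf E\log g(X)&\le\mathbf E[\log g(X');A'^c]+O(1/p)\\&\le\mathbf E[\log f_{\nu'}(X');A'^c]+O(1/p)\\&\le-H(f_{\nu'})+O(1/p).\end{aligned}$$
The first line uses (2.3) and (4.1). The second uses $\log x\le x-1$. The third uses (2.3) and $-\log f_{\nu'}(x)\le C(p+|x|^2)$, which holds because $\nu'(I)\ge1/p$.

So $E(f_\nu,g)\ge H(f_{\nu'})-H(f_\nu)-O(1/p)$. Now $H(f_\nu)=H(T)+\frac p2\mathbf E\log S$, up to a constant depending only on $p$. These terms are finite, since $T$ has a bounded density and a finite mean. Expanding $\log s$ at 1 shows that the two values of $\mathbf E\log S$ differ by $O(400^{-n})$. ∎

For the converse we draw directions at random, as in the Maurey–Jones–Barron argument (see Barron 1993). The *spectrum* of a function is the support of its distributional Fourier transform.

**Proposition 4.2.** *Let $k\ge p^3$. Let $\psi:R\to R$ have Lipschitz constant $O(p)$ and spectrum in $[-\omega,\omega]$, where $\omega=(\log k)/40$. Suppose $q_*\propto e^\psi$ is a probability density. Then, uniformly in $k$ and in spherical densities $f$,*
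$$E_k(f)\le E(q,q_*)+o(1).$$

*Proof.* The variable $\zeta=\log Z^2$ has $\mathbf Ee^{a\zeta}=2^a\Gamma(\frac12+a)/\sqrt\pi$. Its characteristic function $\chi$ thus has modulus $(\cosh\pi\xi)^{-1/2}$, so $1/\chi$ and its derivative are $O(e^{\pi|\xi|})$.

Multiply $1/\chi$ by a smooth even cutoff with bounded slope, equal to 1 near $[-\omega,\omega]$ and to 0 outside $[-\omega-1,\omega+1]$. The result is the Fourier transform of a real Schwartz function $J$, and
$$\|J\|_1\le C(\|\hat J\|_2+\|\hat J'\|_2)\le Ce^{4\omega},\qquad \mathbf E(\psi*J)(t+\zeta)=\psi(t).$$

Let $g_*$ be the spherical density corresponding to $q_*$. For a suitable constant $c$, the function $u(t)=(\psi*J)(t)-pt/2+c$ satisfies $\mathbf Eu(T(x)+\zeta)=\log g_*(x)$. Its Lipschitz constant is $L=O(pk^{1/10})$.

Take independent $a_j\sim\varphi_{1/p}$, so that $\log(a_j^Tx)^2$ is distributed as $T(x)+\zeta$. Put
$$R(x)=\frac1k\sum_1^ku\big(\log(a_j^Tx)^2\big)-\log g_*(x).$$
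Then $\mathbf ER(x)=0$. Symmetrization with an independent copy $\zeta'$ gives
$$\mathbf Ee^{R(x)}\le\big[\mathbf E\cosh(L(\zeta-\zeta')/k)\big]^k=\cos(\pi L/k)^{-k}\le e^{\pi^2L^2/k}.$$
The density $g\propto g_*e^R$ has the form (1.1), and
$$E(f,g)=E(q,q_*)-\int fR+\log\int g_*e^R.$$
By Jensen's inequality, the mean of this is at most $E(q,q_*)+\pi^2L^2/k$, and $L^2/k=O(p^{-2/5})$. ∎

Fix an even Schwartz function $\beta$ with spectrum in $[-1,1]$ and $0\le\beta\le\beta(0)=1$. For Lipschitz $\ell$, let $\ell^\omega$ be its convolution with the density proportional to $\beta(\omega t)$. This has spectrum in $[-\omega,\omega]$ and no larger Lipschitz constant, and
$$|\ell^\omega-\ell|\le C\operatorname{Lip}(\ell)/\omega.\tag{4.2}$$

## 5. The contaminated normal

Fix $0<w<1$. Fix also a law $\nu_0$ under which $\log S$ is integrable and has a bounded density $\lambda$, bounded away from 0 near the origin. Every spherical $t$ density, including the Cauchy, is such an $f_{\nu_0}$. In this section
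$$f=w\varphi+(1-w)f_{\nu_0},$$
and constants may depend on $w$ and $\nu_0$.

**Proposition 5.1.** *Uniformly in $k\ge p^3$, we have $E_k(f_{\nu_0})\to0$, whereas*
$$\frac w2\log\Big(1+\frac{cp}{\log^3k}\Big)-o(1)\ \le\ E_k(f)\ \le\ \frac w2\log\Big(1+\frac{Cp}{\log^3k}\Big)+o(1)$$
*for some $c,C>0$. In particular, $E_k(f)\to0$ if and only if $(\log k)/p^{1/3}\to\infty$.*

The exponent comes from a moment problem: an atom on a continuous background can be spread over a width of order $n^{-3/2}$ while $n$ moments stay fixed.

*Proof.* For each $\varepsilon>0$ there is a density $e^\ell$, with $\ell$ Lipschitz, such that $E(\lambda,e^\ell)\le\varepsilon$. To obtain it, approximate $\lambda$ almost everywhere by compactly supported Lipschitz densities, mix in a small fixed multiple of $e^{-|t|}$, and use Fatou's lemma.

Let $T_0$ be the variable $T$ under $f_{\nu_0}$. Then
$$H(\lambda)\le H(T_0)\le-\mathbf E\ell(T_0)\le H(\lambda)+\varepsilon+o(1).\tag{5.1}$$
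Proposition 4.2 with $\psi=\ell^\omega$ now shows that $E_k(f_{\nu_0})\to0$.

Under $f$, the test $|T|\le1/\log p$ identifies the component with error probability $o(1)$. Let $H_w$ be the entropy of the weights $(w,1-w)$. Fano's inequality and (5.1) give
$$H(T)=H_w+wH(\eta)+(1-w)H(\lambda)+o(1).\tag{5.2}$$

*Lower bound.* Choose $r\le\frac1{400}$ such that the density of $\nu_0$ is bounded away from 0 on $[1-r,1+r]$, and use the coordinate $x=(s-1)/r$ there. Let $n=\lceil C_0\log k\rceil$ and $\sigma=c_1n^{-3/2}$. For polynomials $Q$ put
$$\Lambda(Q)=\frac1{2\sigma}\int_{-\sigma}^\sigma Q(x)\,dx-Q(0).$$
The polynomials $Q_j(\cos\theta)=\sin((j+1)\theta)/\sin\theta$ are orthonormal for the weight $\frac2\pi\sqrt{1-x^2}$. For $j<n$ they satisfy $|Q_j''|\le Cn^2$ on $[-\frac12,\frac12]$, so $|\Lambda(Q_j)|\le C\sigma^2n^2$. Define
$$\rho(\cos\theta)=\frac2\pi\sum_{j<n}\Lambda(Q_j)\sin((j+1)\theta).$$
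Then $\int_{-1}^1Q\rho=\Lambda(Q)$ whenever $\deg Q<n$. Moreover $\|\rho\|_\infty\le Cc_1^2$ and $\|\rho\|_2^2=O(1/n)$.

Modify the mixing law of $f$ by spreading its atom uniformly over $|x|\le\sigma$ and subtracting $w\rho(x)\,dx$ from its continuous part. For small $c_1$ that part remains nonnegative, and Proposition 4.1 applies.

The new background density $\lambda'$ differs from $\lambda$ by a bounded function with fixed compact support, which tends to 0 in $L_2$. Hence $H(\lambda')\to H(\lambda)$. Let $S_1$ follow the spread atom. The same test as before gives
$$H(T')\ge H_w+wH(\log S_1+\eta)+(1-w)H(\lambda)-o(1).$$
By the entropy power inequality,
$$e^{2H(\log S_1+\eta)}\ge e^{2H(\eta)}+e^{2H(\log S_1)}\ge e^{2H(\eta)}+r^2\sigma^2.$$
With (2.1) and (5.2), this yields $H(T')-H(T)\ge\frac w2\log(1+cp/n^3)-o(1)$, as required.

*Upper bound.* Put
$$\omega=\min\{(\log k)/80,\ p^{2/5}\},\qquad \gamma=\frac{1-w}w\,\|\lambda\|_\infty\int t^2\beta(t)\,dt,\qquad \sigma^2=\delta^2+\gamma\omega^{-3}.$$
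Let $\psi_0=\log(1-w)+\ell^\omega$, and let $e^{\psi_1}$ be $w$ times the $N(0,\sigma^2)$ density. Interpolate between them:
$$\psi(t)=(1-\beta(\omega t))\,\psi_0(t)+\beta(\omega t)\,\psi_1(t).\tag{5.3}$$
This function has spectrum in $[-2\omega,2\omega]$ and Lipschitz constant $O(p)$. Since $e^\psi\le e^{\psi_0}+e^{\psi_1}$, (4.2) gives $\int e^\psi\le1+o(1)$.

We have $1-\beta(\omega t)\le\min(1,C\omega^2t^2)$ and $\psi_1-\psi_0\le C_\varepsilon(\log p+|t|)$. Hence
$$\mathbf E\psi(\eta)\ge\mathbf E\psi_1(\eta)-o(1).$$
Also $\psi_0-\psi_1\le C_\varepsilon+t^2/(2\sigma^2)$, and $T_0$ has density at most $\|\lambda\|_\infty$. Hence
$$(1-w)\,\mathbf E\psi(T_0)\ge(1-w)\,\mathbf E\psi_0(T_0)-\frac{w\gamma}{2\omega^3\sigma^2}-o(1).$$
Combining these bounds with (2.1), (5.1) and the choice of $\sigma$, we find
$$-\mathbf E\psi(T)\le H_w+\frac w2\log(2\pi e\sigma^2)+(1-w)H(\lambda)+\varepsilon+o(1).$$
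By (5.2), $E(q,q_*)\le\frac w2\log(\sigma^2/\delta^2)+\varepsilon+o(1)$. The logarithm is itself $o(1)$ when $\omega=p^{2/5}$. Since $\gamma$ does not depend on $\varepsilon$, Proposition 4.2 completes the proof. ∎

Huber's other criterion, Hellinger distance, behaves very differently for the same $f$.

**Proposition 5.2.** *If $\log k/\log p\to\infty$, there are densities $g$ of the form (1.1) whose $L_1$ distance, and hence Hellinger distance, from $f$ tends to 0.*

*Proof.* Choose integers $n\le\min\{\log^2p,\ (\log k)/160\}$ with $n/\log p\to\infty$. In (5.3) take $\sigma=\delta$ and $\omega=2n$, and replace $\beta(\omega t)$ by $(\sin t/t)^{2n}$. The hypotheses of Proposition 4.2 still hold.

Now $(\psi-\psi_0)(t)\to0$ for each $t\ne0$, and $(\psi-\psi_1)(\delta z)\to0$ for each $z$. Fatou's lemma, applied separately on $|t|>p^{-1/4}$ and on its complement, gives $\int e^\psi\ge1-o(1)$. Since $e^\psi\le e^{\psi_0}+e^{\psi_1}$, it follows that $\|q_*-e^{\psi_0}-e^{\psi_1}\|_1\to0$.

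Pinsker's inequality then gives $\|q_*-q\|_1\le\sqrt{2\varepsilon}+o(1)$. Apply Proposition 4.2 to the target $g_*$, use Pinsker's inequality again, and let $\varepsilon\to0$. ∎

## 6. Least favorable scale mixtures

**Proposition 6.1.** *Uniformly in $k\ge p^3$,*
$$\sup_\nu E_k(f_\nu)=\log^+\frac{\sqrt p}{\log k}+O(1),$$
*where $\nu$ ranges over all laws on $(0,\infty)$. The supremum is attained up to $O(1)$ by a mixture of $O(\log k)$ normals with variances in $I$.*

*Proof.* For the lower bound, let $m$ be the least odd integer above $C_0\log k$. We may assume $m\le\sqrt p$, since otherwise the bound is trivial. Let $\nu$ be uniform on the points
$$1+\tfrac1{400}\cos\frac{(2i-1)\pi}{2m},\qquad i=1,\dots,m,$$
one of which is 1. Let $\nu'$ be the arcsine law on $I$. By Gauss–Chebyshev quadrature, their moments of order below $2m$ agree. We have
$$H(T')\ge H(\log S')\ge-C,\qquad H(T)\le\log m+H(\eta).$$
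Now use Proposition 4.1 and (2.1).

For the upper bound, put $\omega=\min\{(\log k)/40,\sqrt p\}$. Let $e^\ell$ be the density of $\log S$ plus independent noise with density $\frac\omega2e^{-\omega|t|}$. Then $\operatorname{Lip}(\ell)\le\omega$. Convolution does not increase relative entropy, so
$$E(q,e^\ell)\le-H(\eta)+\log(2/\omega)+\omega\mathbf E|\eta|\le\log(\sqrt p/\omega)+C.$$
By (4.2), replacing $\ell$ with $\ell^\omega$ costs only a constant. Apply Proposition 4.2. ∎

## 7. A fixed number of components

Fix $m\ge2$ and $\kappa>1$; constants may now depend on both. Let $\mathcal E_k$ be the supremum of $E_k(f)$ over mixtures of $m$ normals with arbitrary means and with all covariance eigenvalues in $[1/\kappa,\kappa]$.

**Proposition 7.1.**

*(i) If $k=o\big(p^{2^m}/(\log p)^{2^{m+2}}\big)$, then $\mathcal E_k\to\infty$.*

*(ii) There is a constant $C$ such that $\mathcal E_k\le C$ whenever $k\ge Cp^{2^m}$.*

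The doubling of the exponent with each component has a one-dimensional source.

**Lemma 7.2.** *For every $m\ge1$ and every $L$, there are real numbers $t_1=0,t_2,\dots,t_m$ such that no polynomial $W$ of degree below $2^m$ satisfies*
$$\int e^{-W}\le\sqrt{2\pi},\qquad \mathbf EW(t_i+Z)\le L\quad(i=1,\dots,m).$$

*Proof.* For $m=1$ the integral diverges. Given points that work for $m-1$, put $n=2^{m-1}$. Suppose that for every choice $t_m=K$ there is such a polynomial $W_K$, of degree below $2n$.

Since $\mathbf Ee^{-W_K(t_i+Z)}\le1$, we have $\mathbf E|W_K(t_i+Z)|\le L+2$. By equivalence of norms, all derivatives of $W_K$ at 0 and at $K$ stay bounded as $K\to\infty$.

The derivatives of $K^{-n}W_K(Kx)$ of order below $n$ therefore tend to 0, both at $x=0$ and at $x=1$. These $2n$ values determine the polynomial, so all its coefficients tend to 0. Consequently the coefficients of $W_K$ of order at least $n$ tend to 0.

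A subsequence of the $W_K$ thus converges to a polynomial of degree below $n$. By Fatou's lemma, the limit satisfies the conditions for $t_1,\dots,t_{m-1}$, which is a contradiction. ∎

*Proof of Proposition 7.1(i).* We may assume $k\ge p$. Suppose $\mathcal E_k\le L_0$ along a sequence of dimensions. Put $L=m(L_0+1+\log m)$, and take the $t_i$ from Lemma 7.2 for $L+\frac12$.

Apply (2.2) to the equal mixture of the $\varphi_{1+\delta t_i}$. This gives a density $g$ of the form (1.1) with $E(\varphi_{1+\delta t_i},g)\le L$ for all $i$. The function $U=\log(g/\varphi)$ has $k+p$ ridge terms, and $N\le L+2$.

Proposition 3.1 with $v=\theta=1/\log p$ gives $|c_n|\delta^n\le C\sqrt k\,(39\,\delta\log^2p)^n$. By the assumption on $k$,
$$\Phi(\delta t)=Q_p(t)+o(1)$$
locally uniformly in $t\in\mathbb C$, where $Q_p$ is a real polynomial of degree below $2^m$.

Put
$$A=U(\sqrt v\,Y+\sqrt{1-v}\;\Xi)\,1_G(Y),\qquad Z_p=(|\Xi|^2-p)/\sqrt{2p}.$$
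Then $\mathbf E|A|\le N$ and $\mathbf Ee^A\le1+p^{-4}$. For real $\xi$, multiplying the density of $\Xi$ by $e^{i\xi Z_p}$ gives a multiple of $\varphi_{1/(1-i\xi\delta)}$. Thus
$$\mathbf E[Ae^{i\xi Z_p}]=\mathbf E[e^{i\xi Z_p}]\;\Phi\Big(\frac{(1-v)\,i\xi\delta}{1-i\xi\delta}\Big).\tag{7.1}$$
The left side is bounded and $\mathbf Ee^{i\xi Z_p}\to e^{-\xi^2/2}$. Taking $2^m$ different values of $\xi$ shows that the coefficients of $Q_p$ are bounded.

Along a subsequence, therefore, $Q_p(t)\to\mathbf E\psi(t+Z)$ for some real polynomial $\psi$ of degree below $2^m$. Then (7.1) tends to $\mathbf E[\psi(Z)e^{i\xi Z}]$. By Fourier inversion,
$$\mathbf E[A\chi(Z_p)]\to\mathbf E[\psi(Z)\chi(Z)]\qquad(\chi\in C_c^\infty).$$
If $0\le\chi\le1$, convexity gives $e^A\ge\chi e^\psi(1+A-\psi)$, with $\chi$ and $\psi$ evaluated at $Z_p$. Take expectations, pass to the limit, and let $\chi\uparrow1$. This shows that $\mathbf Ee^{\psi(Z)}\le1$.

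Finally, $E(\varphi_{1+\delta t},\varphi)\to t^2/2$, so (2.3) yields
$$t_i^2/2-L-o(1)\le\int U\varphi_{1+\delta t_i}\le\Phi(\delta t_i)+o(1)\to\mathbf E\psi(t_i+Z).$$
The polynomial $W(z)=z^2/2-\psi(z)$ now contradicts Lemma 7.2. ∎

*Proof of Proposition 7.1(ii).* We patch the component log densities together with polynomial cutoffs, in the manner of Whitney's extension theorem.

*A statistic of bounded dimension.* Rotate so that the means $\mu_i$ of the components $f_i$ lie in the first $m$ coordinates, and split $x=(x',x'')$ accordingly. Let $\Sigma_i$ be the covariance of $x''$ under $f_i$. Let $e^{\ell_i}$ be the density of $N(\mu_i,I_m)\otimes N(0,\Sigma_i)$. Conditioning on $x''$ shows that $E(f_i,e^{\ell_i})\le C$.

Let $M(x)$ consist of $x'$ and the forms $x''^TAx''$, where $A$ runs through a Hilbert–Schmidt orthonormal basis of the span of the $\Sigma_i^{-1}$. It has the same mean $M_i$ under $f_i$ and under $e^{\ell_i}$. Each fixed moment of $R_i=|M-M_i|$ is bounded under $f_i$, since the coordinates of $M$ are Gaussian polynomials of degree at most 2 with bounded variance.

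The difference $\ell_i-\ell_j$ is affine in $M$. Its gradient has norm at most $D=|\mu_i-\mu_j|+\|\Sigma_i^{-1}-\Sigma_j^{-1}\|_{HS}$. It is nonnegative at $M_i$ and nonpositive at $M_j$, and these two values differ by
$$|\mu_i-\mu_j|^2+\tfrac12\operatorname{tr}\big[(\Sigma_j^{-1}-\Sigma_i^{-1})(\Sigma_i-\Sigma_j)\big]\ge cD^2.$$
So $D\le C|M_i-M_j|$.

Choose a unit vector $e$ with $|e^T(M_i-M_j)|\ge c|M_i-M_j|$ for all pairs; a random one works with positive probability. Write $z=e^TM$ and $t_i=e^TM_i$. Then
$$|\ell_i-\ell_j|\le C|t_i-t_j|\,(|t_i-t_j|+R_i).\tag{7.2}$$
Retain a maximal 1-separated subset of the $t_i$, of size $n\le m$. Let $i(z)$ index the retained point nearest to $z$.

*Penalties.* List the retained points as $i_0,\dots,i_{n-1}$, and put $d_j=|t_{i_j}-t_{i_0}|$. Call the list admissible if $d_l\le(m+1)^2d_j$ whenever $l<j$. Associate with it the nonnegative polynomial
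$$R_{i_0}^2\prod_{j=1}^{n-1}\Big(\frac{z-t_{i_j}}{d_j}\Big)^{2^j},\tag{7.3}$$
which has degree $2^n$ in $M$. Let $W$ be the sum of these over all admissible lists. We claim that
$$W\le C(1+R_i)^{2^m}\qquad\text{for every }i.\tag{7.4}$$

Put $R=1+R_i$ and consider one term (7.3). If $i=i_0$, each factor is at most $R$. If $i=i_j$ with $j\ge1$, the first $2^j$ factors, counted with multiplicity, are at most $Cd_jR$ each. The next $2^j$ are at most $R/d_j$ each, and the rest at most $CR$ each. The powers of $d_j$ cancel. A discarded $M_i$ lies within $C$ of a retained one, so (7.4) holds for it too.

*Cutoffs.* Start from singletons, and repeatedly merge the two closest clusters $A,B$ of retained points, keeping the representative $r(A)$ of $A$. At each merger put $\lambda_B=\ell_{r(B)}-\ell_{r(A)}$. If $r$ is the final representative, telescoping gives
$$\ell_i=\ell_r+\sum_B1_B(i)\,\lambda_B\qquad\text{for retained }i.$$

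Fix a merger, at distance $d$, and let $b=|B|$. Both clusters have diameter at most $md$. The points $s_1,\dots,s_{n-b}$ outside $B$ are at distance at least $d$ from its convex hull. Order them by distance from $t_{r(B)}$, and put
$$\rho(z)=\prod_{j=1}^{n-b}\Big(\frac{z-s_j}{t_{r(B)}-s_j}\Big)^{2^{b+j-1}}.$$
Let $J$ be the polynomial of degree at most $2b-1$ that matches $1/\rho$ and its derivative on $B$. Set $\chi_B=\rho J$. Since $2b\le2^b$, its degree is below $2^n$. We claim that
$$|\chi_B(z)-1_B(i(z))|\;|\lambda_B|\le CW.\tag{7.5}$$

Let $t_i$ be the point of $B$ nearest to $z$, and let $y=|z-t_i|\le R_i$. On the hull of $B$, the $l$th derivative of $1/\rho$ is $O(d^{-l})$. Newton's interpolation formula and (7.2) give
$$|\chi_B|\le C\rho\,(1+y/d)^{2b-1},\qquad |\lambda_B|\le Cd\,(d+R_i).$$
List $i$ first, then the rest of $B$ by distance from $t_i$, then the $s_j$. This list is admissible. For $l\in B$ we have $|z-t_l|\ge\max(y,|t_l-t_i|/2)$, so
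$$W\ge cR_i^2\,(1+y/d)^{2b-2}\rho.$$
Also, if $i(z)\in B$, then $|z-s_j|\ge|t_i-s_j|/2$, and hence $\rho\ge c$.

If $y\ge d/2$, these bounds give $|\chi_B\lambda_B|\le CW$, and also $|\lambda_B|\le CW$ when $i(z)\in B$.

If $y<d/2$, then $i(z)\in B$. The polynomial $\chi_B-1$ is bounded on $[t_i-d,t_i+d]$ and has a double zero at $t_i$, so it is $O(y^2/d^2)$. Therefore $|\chi_B-1||\lambda_B|\le CR_i^2\le CW$. This proves (7.5).

*The density.* For $C$ large, the function
$$U=\ell_r+\sum_B\chi_B\lambda_B-CW$$
lies between $\ell_{i(z)}-2CW$ and $\ell_{i(z)}$. In particular $\int e^U\le m$.

For every $j$ we have $|t_{i(z)}-t_j|\le2R_j+1$. So (7.2) and (7.4) give $U\ge\ell_j-C(1+R_j)^{2^m}$. The density $g\propto e^U$ therefore satisfies $E(f_j,g)\le C$ for all $j$. By convexity, $E(f,g)\le C$.

It remains to count factors. The function $U-\ell_r$ has degree at most $2^m$ in $M$. Each coordinate of $M$, and $\ell_r$ itself, is a sum of at most $p$ quadratic or linear ridge functions. So $U$ is a sum of $O(p^{2^m})$ polynomials of bounded degree, each in at most $2^m$ linear forms. By polarization, each of these is a sum of boundedly many ridge functions. ∎

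The upper bounds in this paper are existence statements; we do not show that the stepwise procedure attains them. We also leave open whether Proposition 7.1(ii) holds without a bound on the covariance eigenvalues.
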